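\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arsinh}{arsinh}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\bs}{\mathbf s}
\newcommand{\bc}{\mathbf c}
\newcommand{\by}{\mathbf y}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\pv}{\mathrm{p.v.}\!}

\title{Best Rational Approximation of the Reciprocal of a $\phi$-function and of the Fermi--Dirac Function on Indefinite Intervals}
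\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study best real rational approximation with $n$ poles on an interval $[-a,b]$, where $0<a\le b\le\infty$ and $a$ is finite. We treat the function $\psi_1(x)=x/(e^x-1)$, with the error weighted by $(1+x^2)^{-1/2}$, and the Fermi--Dirac function $1/(e^x+1)$ in the uniform norm. In both cases the error is $(2+o(1))e^{-F}$, where $F$ is given by elliptic integrals. The formula is uniform in the interval and requires only that $b\to\infty$ and $n/\log(2+a)\to\infty$. It is attained by interpolants whose nodes are the quantiles of an explicit density. For $b=\infty$ this solves asymptotically a minimax problem that Moussa studied numerically. The main tool is an error formula for rational interpolation of the exponential at real nodes that satisfy two moment conditions but no growth condition.
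\end{abstract}

\section{Introduction}

When a function of a large matrix is applied to a vector through a rational approximation, each pole costs one shifted linear system. The basic question is therefore how many poles are needed for a given accuracy on a given spectral interval. We consider this question for the reciprocal of $\phi_1(z)=(e^z-1)/z$ and for the Fermi--Dirac function,
\[
\psi_1(z)=\frac{z}{e^z-1},\qquad f(z)=\frac1{e^z+1},
\]
on an interval
\[
I=[-a,b],\qquad 0<a\le b\le\infty,\quad a<\infty .
\]
For $b=\infty$ we mean the half-line $[-a,\infty)$. Since $\psi_1(-z)=\psi_1(z)+z$ and $f(-z)=1-f(z)$, the condition $a\le b$ is only a normalization.

\subsection{Applications}

The constant source $\mathbf p$ in $\mathbf u'=A\mathbf u+\mathbf p$ is recovered from the states at times $0$ and $1$ by
\[
\mathbf p=\psi_1(A)(\mathbf u(1)-\mathbf u(0))-A\mathbf u(0),
\]
see \cite{BEG}. For a self-adjoint operator $A$ the data lie in the domain of $A$, and $\psi_1$ grows linearly at $-\infty$. It is then natural to ask for a rational function $R$ with
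\[
\|\psi_1(A)\mathbf v-R(A)\mathbf v\|\le\varepsilon\,(\|\mathbf v\|^2+\|A\mathbf v\|^2)^{1/2}.
\]
This holds for all self-adjoint $A$ with spectrum in $I$ exactly when $|\psi_1-R|\le\varepsilon\sqrt{1+x^2}$ on $I$.

In electronic structure calculations, $f(A)$ is the density matrix of a shifted and scaled Hamiltonian $A$. Here $a$ is the width of the occupied spectrum divided by the temperature, and $b$ is often much larger than $a$ \cite{LLYE,Mou}.

Accordingly, let $\mathcal R_{l,n}$ be the set of real rational functions with numerator degree at most $l$ and denominator degree at most $n$, and put
\[
\cE_n(\psi_1)=\inf_{R\in\mathcal R_{n+1,n}}\sup_{x\in I}\frac{|\psi_1(x)-R(x)|}{\sqrt{1+x^2}},
\qquad
\cE_n(f)=\inf_{R\in\mathcal R_{n,n}}\sup_{x\in I}|f(x)-R(x)| .
\]
In both problems $R$ has at most $n$ finite poles.

\subsection{Best approximation of $\psi_1$ and $f$}

Boito, Eidelman and Gemignani \cite{BEG} approximate $\psi_1$ by a Taylor polynomial plus a truncated Mittag-Leffler series, with the poles fixed at the points $2\pi i l$. Error estimates and accelerations are given in \cite{AG}. The paper \cite{BEG} ends by asking how this approach compares with near-best approximation of Carath\'eodory--Fej\'er type, in which the poles are free.

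For $f$, Lin, Lu, Ying and E \cite{LLYE} obtain accuracy $\varepsilon$ on long bounded intervals with $O(\log b\,\log(1/\varepsilon))$ poles. Moussa \cite{Mou} computed minimax approximants on $[-a,\infty)$ and observed the empirical bound $2\exp(-\pi^2n/(2\log\pi a))$. He posed the problem of constructing approximants of nearly minimax accuracy analytically.

Sharp results are known on a definite half-line. Gonchar and Rakhmanov \cite{GR} found the geometric rate for $e^{-x}$ on $[0,\infty)$, Aptekarev \cite{Apt} found the constant in front of it, and Schmelzer \cite{Sch} showed that all $\phi$-functions have the same rate. These proofs use a Cauchy integral over a contour that stays away from the interval after rescaling by $n$. In our problem the rescaled poles of $\psi_1$ and $f$ accumulate at a point of the interval, and the three scales $a$, $b$, $n$ are independent. For $a=b$ one can reduce to a Markov function of $x^2$, so that $n$th root asymptotics are within reach of constrained potential theory \cite{Rak}. This reduction is not available for $a\ne b$.

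Our main result, Theorem~\ref{thm:main}, states that
\begin{equation}\label{eq:main}
\cE_n(\psi_1)=2e^{-F(2n+3)}\bigl(1+O(m^{-1/4})\bigr),\qquad
\cE_n(f)=2e^{-F(2n+1)}\bigl(1+O(m^{-1/4})\bigr)
\end{equation}
with absolute constants, whenever
\begin{equation}\label{eq:m}
m=\min\Bigl\{b,\ \frac{n}{\log(2+a)}\Bigr\}
\end{equation}
is large enough. The exponent $F(N)=F(N;a,b)$ is defined by elliptic integrals in \eqref{eq:w1}--\eqref{eq:F}. We point out the following features.
\begin{enumerate}
\item One formula covers intervals that are much shorter than $n$, comparable with $n$, or much longer. For $a=b$ the exponent has a closed parametric form (Corollary~\ref{cor:sym}).
\item Let $L=2/(a^{-1}+b^{-1})$. If $a\to\infty$, $n/\log a\to\infty$ and $n/a\to0$, then the best error $\varepsilon$ in either problem satisfies
\begin{equation}\label{eq:count}
n\sim\frac{2}{\pi^2}\,\log\frac2\varepsilon\;\log\frac{4eL}{\log(2/\varepsilon)}
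\end{equation}
(Corollary~\ref{cor:long}). In the same norm, the approximants of \cite{BEG} need a number of poles at least proportional to $b$.
\item For $b=\infty$ the formula for $\cE_n(f)$ also holds for the class $\mathcal R_{n-1,n}$ used in \cite{Mou}.
\item The errors \eqref{eq:main} are attained by interpolants at the quantiles of an explicit density. On symmetric intervals the interpolants of $\psi_1$ reproduce the first terms of the Mittag-Leffler series with exponential accuracy (Remark~\ref{rem:ML}).
\end{enumerate}

Both problems reduce to weighted approximation of $e^x$. The Riemann--Hilbert approach to rational interpolation of $e^x$ is due to Wielonsky \cite{Wie} and to Claeys and Wielonsky \cite{CW}, who treat complex nodes of size $O(n^{1-\alpha})$, $\alpha>0$. We need real nodes of any size, and we use a contour that works for all admissible real nodes at once. The Airy model and the small-norm argument are the standard ones from \cite{DKMVZ}. The use of a trajectory of a quadratic differential follows \cite{GR}, and discretization of a potential at quantiles is a classical device \cite{Tot}.

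\subsection{Structure of the paper}

Section~\ref{sec:interp} proves the error formula for interpolation of the exponential. Section~\ref{sec:nodes} constructs the optimal distribution of the nodes, and Section~\ref{sec:main} proves \eqref{eq:main}. Section~\ref{sec:explicit} contains explicit forms of the exponent and comparisons, and Section~\ref{sec:end} concludes.

The letters $c,C$ denote positive constants, and $X\asymp Y$ means $cY\le X\le CY$. Constants are absolute unless stated otherwise. Standard formulas for Airy and elliptic functions are taken from \cite[Chapters 9, 19, 22]{NIST}.

\section{Rational Interpolation of the Exponential at Real Nodes}\label{sec:interp}

For a point $w=\lambda+i\Delta$ with $\Delta>0$ and for real $x,y$, define
\[
s(x)=|x-w|,\qquad \theta(x)=\arctan\frac{x-\lambda}{\Delta},\qquad
T(x,y)=\tan\frac{\theta(x)-\theta(y)}2 ,
\]
with $\theta(+\infty)=\pi/2$. Thus $\cos\theta=\Delta/s$ and
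\begin{equation}\label{eq:sin}
\sin(\theta(x)-\theta(y))=\frac{\Delta(x-y)}{s(x)s(y)} .
\end{equation}

\begin{theorem}\label{thm:interp}
Fix $C_0\ge1$ and $0<\tau<1$. Let $N=2n+1$, and let $x_1,\dots,x_N\in\R\cup\{+\infty\}$ be points whose angles $\theta_l=\theta(x_l)$ satisfy
\begin{equation}\label{eq:gap}
\Bigl|\sum_l e^{i\theta_l}-\Delta\Bigr|\le C_0,\qquad \sum_l\cos^3\theta_l\ge\Delta/C_0 .
\end{equation}
If $\Delta$ is large enough, there are real polynomials $p,q$ of degree at most $n$, with $p(x)\ne0$ for $x\ge\lambda$ and $q(x)\neq0$ for $x\le\lambda$, such that the relative error
\[
\delta(x)=\frac{q(x)e^x}{p(x)}-1\quad(x\ge\lambda),\qquad
\delta(x)=1-\frac{p(x)}{q(x)e^x}\quad(x<\lambda)
\]
satisfies, uniformly on $\R$,
\begin{equation}\label{eq:B}
\delta(x)=B(x)\bigl(1+O(1/\Delta)\bigr),\qquad B(x)=(-1)^ne^{s(x)}\prod_{l=1}^NT(x,x_l).
\end{equation}
Moreover, $q(z)e^z/p(z)=1+O(e^{-c\Delta})$ within distance $c\Delta$ of the segment $\{\lambda+iy:|y|\le(1-\tau)\Delta\}$. All constants, including the threshold for $\Delta$, depend only on $C_0$ and $\tau$.
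\end{theorem}

The first condition in \eqref{eq:gap} is an approximate form of the endpoint equations of \cite[Section 3]{CW}. Equations of the same form appear as Gaudin's gap equations for the BCS model \cite{RSD}.

\begin{proof}
\emph{Step 1: model functions.} Put $\zeta=(z-\lambda)/\Delta$ and $y_l=\tan\theta_l$. Let $\sigma=\sqrt{1+\zeta^2}$ and $\theta=\arctan\zeta$ be the principal branches in the plane cut along $\pm[i,i\infty)$. Define
\[
\cS=(-1)^n\sigma^ne^{\Delta\sigma/2}\prod_l\sin\frac{\theta-\theta_l}2,\qquad
\cC=\sigma^ne^{-\Delta\sigma/2}\prod_l\cos\frac{\theta-\theta_l}2,
\]
and the column vectors $\bs=\cS\,(1,\sigma)^T$ and $\bc=\cC\,(1,-\sigma)^T$. The function $\cC$ has no zeros, $B=\cS/\cC$, and
\begin{equation}\label{eq:SC}
\sigma\cS\cC=(-1)^n2^{-N}\prod_l(\zeta\cos\theta_l-\sin\theta_l).
\end{equation}
Passing from the right side of either cut to its left side replaces $(\sigma,\theta)$ by $(-\sigma,\theta-\pi)$. Hence
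\begin{equation}\label{eq:cut}
\bc_{\rm left}=\bs_{\rm right},\qquad \bs_{\rm left}=-\bc_{\rm right}.
\end{equation}
As $\zeta\to i$ we have $B\to i$. Differentiation in $\zeta$ gives
\begin{equation}\label{eq:logB}
\frac{B'}{B}=\sigma H+\frac{(\Delta-\sum\cos\theta_l)\zeta-\sum\sin\theta_l}{\sigma},
\qquad H(\zeta)=\sum_l\frac{\cos\theta_l}{\zeta-y_l},
\end{equation}
where infinite nodes contribute zero to $H$. In the cut upper half-plane we can therefore write $B=ie^{G_0+G_1}$, where $G_0=\int_i^\zeta\sigma H\,d\zeta$ and $G_1$ is the integral of the last term in \eqref{eq:logB}. Both functions change sign across the cut, and $|G_1|\le C(1+|\zeta|)$. Since $|\zeta-y|^2\le(1+|\zeta|^2)(1+y^2)$, condition \eqref{eq:gap} gives
\begin{equation}\label{eq:ImH}
-\Im H(\zeta)\ge\frac{\Delta}{C_0}\,\frac{\Im\zeta}{1+|\zeta|^2},\qquad \Im\zeta>0 .
\end{equation}

\emph{Step 2: the contour.} Three curves on which $\sigma\,d\zeta$ is purely imaginary leave the point $i$. One is the segment from $i$ to $0$. The other two are given by
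\[
\zeta=\sinh(t+i\varphi),\qquad \cos2\varphi=-2t/\sinh2t,\qquad \pi/4<\varphi<\pi/2,\quad t\ne0 .
\]
They leave $i$ in the directions $\pi/6$ and $5\pi/6$ and tend to infinity in the directions $\pi/4$ and $3\pi/4$. Moving away from $i$, the form $\sigma\,d\zeta/i$ is negative on the segment and positive on the unbounded curves.

Fix a small $r<\tau/2$. Let $\Sigma$ consist of the circles $|\zeta\mp i|=r$ and of the parts of the three curves and their complex conjugates outside these circles. Outside the two discs, $\Sigma$ divides the plane into a region $D_R$ containing $(0,\infty)$, a region $D_L$ containing $(-\infty,0)$, and two regions containing the cuts. Let $\Sigma_0$ be the vertical segment in $\Sigma$. By \eqref{eq:ImH} and conjugate symmetry, for large $\Delta$,
\begin{equation}\label{eq:decay}
|B|\le e^{-c\Delta}\ \text{ on }\Sigma_0,\qquad |B|\ge e^{c\Delta|\zeta|}\ \text{ on the four unbounded arcs.}
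\end{equation}

The first bound persists, with a smaller $c$, in a fixed neighbourhood of $\Sigma_0$. Indeed, only $O(\Delta)$ nodes have $|y_l|\le1$, and by \eqref{eq:logB} the function $\log B-\sum_{|y_l|\le1}\log(\zeta-y_l)$ has derivative $O(\Delta)$ near $\Sigma_0$. Let $|\zeta-iy|\le\varrho^2$ with $iy\in\Sigma_0$ and $y\ge0$, and put $\zeta'=i\max(y,\varrho)$. Then $|\zeta-y_l|\le(1+\varrho)|\zeta'-y_l|$, so $|B(\zeta)|\le e^{C\varrho\Delta}|B(\zeta')|$. It suffices to take $\varrho$ small.

\emph{Step 3: the outer model.} Define a $2\times2$ matrix by
\[
\Psi=[\bs+\bc,\ \bc]\ \text{ in }D_R,\qquad \Psi=[\bc,\ \bc-\bs]\ \text{ in }D_L .
\]
In the other two outer regions put $\Psi=[\bs,\bc]$ for $\Re\zeta>0$ and $\Psi=[\bc,-\bs]$ for $\Re\zeta<0$. By \eqref{eq:cut}, $\Psi$ is analytic across the cuts. Its values on the two sides of $\Sigma_0$, respectively of an unbounded arc, differ by the left factors
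\[
\Id\pm\frac B2\begin{pmatrix}1&-1/\sigma\\ \sigma&-1\end{pmatrix},\qquad
\Id\pm\frac1{2B}\begin{pmatrix}1&1/\sigma\\ -\sigma&-1\end{pmatrix}.
\]
These are exponentially close to the identity by \eqref{eq:decay}.

\emph{Step 4: the discs.} Near $i$ write $G_0=-\frac43\sigma^3\varkappa^3$. Then $\varkappa^3$ is analytic and
\[
\varkappa^3=\tfrac14\sum_l\cos^2\theta_l\,e^{-i\theta_l}+O(\Delta|\zeta-i|).
\]
By \eqref{eq:gap}, for small $r$ we can choose $\varkappa$ analytic in the disc, with $|\varkappa|^3\asymp\Delta$ and $|\arg\varkappa|\le\pi/6-c$. This $c$ does not depend on $r$. Put $\xi=\sigma\varkappa$, so that $\xi^2$ is analytic in the disc. The functions
\[
v_0(X)=2\sqrt\pi\,e^{i\pi/4}\mathrm{Ai}(X),\qquad
v_\pm(X)=2\sqrt\pi\,e^{-i\pi/4\pm i\pi/6}\mathrm{Ai}(e^{\pm2\pi i/3}X)
\]
satisfy $v_0=v_+-v_-$. For each of them let $\by_*=(v_*(\xi^2),-v_*'(\xi^2))^T$, and put
\[
\mathbf a=e^{i\pi/4}\xi^{-1/2}e^{-2\xi^3/3}(1,\xi)^T,\qquad
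\mathbf b=e^{-i\pi/4}\xi^{-1/2}e^{2\xi^3/3}(1,-\xi)^T .
\]
The Airy asymptotics give
\begin{equation}\label{eq:airy}
\by_0\sim\mathbf a\ \ (|\arg\xi|<\tfrac\pi2),\quad
\by_\pm\sim\mathbf b\ \ (|\arg\xi\pm\tfrac\pi3|<\tfrac\pi2),\quad
\by_\pm\sim\pm\mathbf a\ \ (|\arg\xi\mp\tfrac{2\pi}3|<\tfrac\pi2),
\end{equation}
with componentwise relative error $O(|\xi|^{-3})$ in closed subsectors.

The function $\varpi=e^{i\pi/4}\sigma^{1/2}e^{(G_0+G_1)/2}\cC$ extends analytically to the disc, because its square is the polynomial \eqref{eq:SC}. The matrix
\[
Q=\varpi\begin{pmatrix}\cosh(G_1/2)&\sigma^{-1}\sinh(G_1/2)\\ \sigma\sinh(G_1/2)&\cosh(G_1/2)\end{pmatrix}
\begin{pmatrix}\varkappa^{1/2}&0\\0&\varkappa^{-1/2}\end{pmatrix}
\]
is analytic there as well, and $Q\mathbf a=\bs$, $Q\mathbf b=\bc$. Set $\Psi=Q\,[\by_+,\by_-]$ in the upper disc, and define $\Psi$ by conjugation in the lower one.

On the upper circle, up to $O(r)$, the argument of $\sigma$ lies in $[0,\pi/3]$ along $D_R$, in $[-\pi/3,0]$ along $D_L$, and in $\pm[\pi/3,\pi/2]$ elsewhere. For small fixed $r$, each of these arcs therefore lies in closed subsectors for the two formulas of \eqref{eq:airy} needed to match Step 3. On the circle $|\sigma|\asymp1$, $G_1=O(1)$ and $|\xi|^3\asymp\Delta$. Hence the inner and outer values of $\Psi$ differ by a left factor $\Id+O(1/\Delta)$.

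\emph{Step 5: correction of the model.} We have shown that $\Psi_-=J\Psi_+$ on the fixed contour $\Sigma$, with $|J-\Id|\le Ce^{-c|\zeta|}/\Delta$. The Cauchy operator is bounded on $L^2(\Sigma)$. A Neumann series, as in \cite{DKMVZ}, therefore gives a unique
\[
Y(\zeta)=\Id+\frac1{2\pi i}\int_\Sigma\frac{X(t)\,dt}{t-\zeta},\qquad \|X\|_{L^1}+\|X\|_{L^2}\le C/\Delta,
\]
with $Y_+=Y_-J$. The product $Y\Psi$ has equal $L^2$ boundary values on the two sides of $\Sigma$, so it is entire. By uniqueness it is real on $\R$. If $\mathrm d$ is the distance from $\zeta$ to $\Sigma$, then
\begin{equation}\label{eq:Y}
|Y-\Id|\le C\Delta^{-1}\min(\mathrm d^{-1/2},\mathrm d^{-1}).
\end{equation}
The restriction of $Y$ to $D_R$ or $D_L$ continues analytically across $\Sigma_0$ as $YJ^{\pm1}$. By Step 2, \eqref{eq:Y} and the mean value property on discs, this continuation is $\Id+O(1/\Delta)$ near $\{iy:|y|\le1-\tau\}$. In particular $Y=\Id+O(1/(\Delta\sigma))$ on the whole real axis.

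Write the first row of $Y\Psi$ as $(qe^{z/2},\,pe^{-z/2})$. For real $\zeta\ge0$ we obtain
\begin{equation}\label{eq:pq}
qe^{z/2}-pe^{-z/2}=\cS\,(1+O(1/\Delta)),\qquad pe^{-z/2}=\cC\,(1+O(1/\Delta)).
\end{equation}
For $\zeta\le0$ the same holds with $qe^{z/2}$ on the left of the second formula. This gives \eqref{eq:B} and the nonvanishing of $p$ and $q$. Formulas \eqref{eq:pq} also hold near $\{iy:|y|\le1-\tau\}$, which gives the last assertion.

Finally, $\sigma=\pm\zeta+O(1/\zeta)$ for $\pm\Re\zeta>0$. In every region, the first column of $\Psi$ times $e^{-z/2}$ and the second times $e^{z/2}$ thus grow at most polynomially. By \eqref{eq:Y} and the mean value property, $p$ and $q$ are polynomials. Since $p=O(x^n)$ as $x\to+\infty$ and $q=O(|x|^n)$ as $x\to-\infty$, their degrees are at most $n$.
\end{proof}

\section{The Distribution of the Nodes}\label{sec:nodes}

A relative error $\delta$ in $e^x$ produces an error of about $e^{-|x|}|\delta|$ in each of our two problems. By \eqref{eq:B}, we should look for a point $w$ and a measure $\mu$ on $I$ such that $s(x)-|x|+\int\log|T(x,y)|\,d\mu(y)$ is constant on $I$ and $\int e^{i\theta}d\mu=\Delta$.

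Let
\[
g(z)=\sqrt{(1+z/a)(1-z/b)}
\]
be analytic in the upper half-plane and positive inside $I$. In integrals over the segment $[0,w]$, the function $s(t)=\sqrt{(t-w)(t-\bar w)}$ is continued from $s(0)=|w|$. Given $N>0$, we determine $w$ from the two real equations
\begin{gather}
\Re\int_0^w\frac{g(t)}{s(t)}\,dt=0,\label{eq:w1}\\
\mu(I)=N,\qquad\text{where}\quad
\frac{d\mu}{dx}=\frac{2s(x)}{\pi^2g(x)}\,\Re\int_0^w\frac{g(t)\,dt}{s(t)(t-x)} .\label{eq:w2}
\end{gather}
Let $2\alpha=\theta(b)-\theta(-a)$ be the angle under which $I$ is seen from $w$. Put $k=\sin\alpha$ and $k'=\cos\alpha$, and let $K,E$ and $K',E'$ be the complete elliptic integrals of moduli $k$ and $k'$. The exponent is
\begin{equation}\label{eq:F}
F(N)=\frac{\pi K'}{2K}\,N-\frac{|g(w)|}{2K}\int_I\Bigl(1-\frac{|x|}{s(x)}\Bigr)\frac{dx}{g(x)} .
\end{equation}
A solution $w$ exists by Lemma~\ref{lem:exist}, and all solutions give the same $F$ by Remark~\ref{rem:unique}.

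\subsection{Elliptic coordinates}

Let $\theta_*=(\theta(b)+\theta(-a))/2$, and parametrize $I$ by $u\in[-K,K]$ through $\sin(\theta-\theta_*)=k\sn u$. Using \eqref{eq:sin} one finds
\[
\cos(\theta-\theta_*)=\dn u,\qquad \frac{d\theta}{du}=k\cn u,\qquad du=\frac{|g(w)|\,dx}{s(x)g(x)} .
\]
Functions of $u$ are extended to $\R$ so as to be $4K$-periodic and invariant under $u\mapsto2K-u$. By the addition formulas,
\begin{equation}\label{eq:Tell}
T(x(u),x(v))=k\,\frac{\sn u-\sn v}{\dn u+\dn v}=k\,\sd\frac{u-v}2\,\cn\frac{u+v}2 .
\end{equation}
Since $\cn t=k'\sd(K-t)$, this means that
\begin{equation}\label{eq:kappa}
\log|T(x(u),x(v))|=\kappa(u-v)+\kappa(u+v-2K),\qquad \kappa(v)=\log\bigl|\sqrt{kk'}\,\sd(v/2)\bigr| .
\end{equation}
The kernel $\kappa$ is even and $4K$-periodic. Its integral over a period is $-\pi K'$, because
\[
\int_0^K\log\sn t\,dt=-\frac\pi4K'-\frac K2\log k,\qquad \int_0^K\log\dn t\,dt=\frac K2\log k' .
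\]
With the Jacobi functions evaluated at $v/2$, we have $2\kappa'=\cn/(\sn\dn)$ and $4\kappa''=-\cn^2/\sn^2-k'^2/\dn^2$. As $\sn t\ge\tanh t$ on $[0,K]$, it follows that for $0<v\le2K$
\begin{equation}\label{eq:kbounds}
0\le\kappa'(v)\le\frac12+\frac1v,\qquad 0<-\kappa''(v)\le\frac14+\frac1{v^2},\qquad \int_v^{2K}|\kappa''|=\kappa'(v).
\end{equation}
Also, the first two derivatives of $\kappa(v)-\log|v|$ are bounded on $|v|\le3$, uniformly in $k$.

We write $d\mu=h(u)\,du$. Then $\int\log|T(x(u),y)|\,d\mu(y)=(\kappa*h)(u)$, where the convolution is over one period.

\subsection{The equilibrium property}

\begin{lemma}\label{lem:eq}
Let $w$ satisfy \eqref{eq:w1}, and put $N=\mu(I)$. Then $|\lambda|<\Delta$, $\lambda\in I$, $h\ge c\Delta$, and
\begin{equation}\label{eq:equil}
\int e^{i\theta}d\mu=\Delta,\qquad s(x)+\int\log|T(x,y)|\,d\mu(y)=|x|-F\quad(x\in I).
\end{equation}
\end{lemma}

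\begin{proof}
Let $\varphi=\arg w$. After the substitution $t=wy$, $0<y<1$, the integrand in \eqref{eq:w1} has argument
\begin{equation}\label{eq:arg}
\varphi+\tfrac12\arg(1+wy/a)+\tfrac12\arg(1-wy/b)-\tfrac12\arg(1-ye^{2i\varphi}).
\end{equation}
The three arguments here lie between $0$ and, respectively, $\varphi$, $\varphi-\pi$ and $\varphi-\pi/2$. Hence the left side of \eqref{eq:w1} is positive for $\varphi\le\pi/4$ and negative for $\varphi\ge3\pi/4$. This proves $|\lambda|<\Delta$.

Next we find an arc from $0$ to $w$ on which $g\,dt/s$ is purely imaginary. In the upper half-plane slit along $[0,w]$, take the branch $s\sim z$ and put $X(z)=\Re\int_0^zg\,dt/s$. By \eqref{eq:w1} it does not matter on which side of the slit the path starts. The function $|X|$ is continuous across the slit and vanishes at $0$ and $w$. On $\R\setminus\{0\}$ we have $X>0$, and $X$ is constant on each component of $\R\setminus I$.

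We also have $X>0$ for large $|z|$. For $b<\infty$ this holds because there $X=\Im z/\sqrt{ab}+O(1)$ and $X$ increases with $\Im z$. For $b=\infty$ it holds because $X=2\Re\sqrt{z/a}+X(-a)+o(1)$. The primitive of $g/s$ is locally conformal away from $w$, and $(\int_w^zg\,dt/s)^2$ is conformal at $w$. So the zero set of $X$ is a compact one-dimensional manifold whose only boundary points are $0$ and $w$. It contains an arc $\gamma$ from $0$ to $w$. Continuing $s$ from $s(0)>0$, we have $g\,dt/s=i\,d\rho$ on $\gamma$ with a positive measure $\rho$.

Put
\[
H(z)=\frac i\pi\int_\gamma\Bigl(\frac1{t-z}-\frac1{\bar t-z}\Bigr)d\rho(t),
\qquad\text{so that}\qquad H(x)=\frac2\pi\int_\gamma\frac{\Im t}{|t-x|^2}\,d\rho(t)
\]
for real $x\ne0$. Deforming the path in \eqref{eq:w2} to $\gamma$ gives
\[
\frac{d\mu}{dx}=\frac{sH}{\pi g},\qquad h=\frac{s^2H}{\pi|g(w)|} .
\]
The arc $\gamma$ has length at least $\Delta/2$ in the disc $|t-w|\le\Delta/2$. In that disc $|g(t)|\ge|g(w)|/2$, $|s(t)|\le2\Delta$, $\Im t\ge\Delta/2$ and $|t-x|\le\frac32s(x)$. Hence $h\ge c\Delta$.

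Let $\tilde s\sim z$ be the branch of $s$ in the upper half-plane slit along $\gamma$, and put $Z=1/\tilde s-iH/g$. From the right of $\gamma$ to its left, $H$ jumps by $2ig/s$ and $1/\tilde s$ jumps by $-2/s$. So $Z$ has no jump. Its singularity at $w$ is $O(|z-w|^{-1/2})$ and hence removable. On $\R\setminus I$ the function $Z$ is real, and on $I$
\[
\Re Z=\sgn(x)/s,\qquad \Im Z=-H/g .
\]
Its singularities at $0$ and at the finite endpoints are at most logarithmic and of inverse square root type, respectively. Since $H=O(z^{-2})$, we have $Z=z^{-1}+\lambda z^{-2}+O(|z|^{-5/2})$ at infinity. Reflection and Cauchy's formula now give
\[
Z(z)=\int\frac{d\nu(y)}{z-y},\qquad d\nu=\frac{d\mu}{s},\qquad \int d\nu=1,\qquad \int y\,d\nu=\lambda .
\]
The last two identities prove that $\lambda\in I$ and that $\int e^{i\theta}d\mu=\Delta$.

Let $U(x)$ be the left side of the second formula in \eqref{eq:equil}. By \eqref{eq:sin} and the identity
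\begin{equation}\label{eq:ss}
s(y)^2=s(x)^2-(x-y)(x+y-2\lambda),
\end{equation}
for interior points $x\ne0$ of $I$ we get
\[
U'(x)=\frac1{s(x)}\Bigl(x-\lambda+\pv\int\frac{s(y)^2\,d\nu(y)}{x-y}\Bigr)=s(x)\Re Z(x)=\sgn x .
\]
As $U$ is continuous, $U-|x|$ is constant on $I$. Averaging over $u\in[-K,K]$ and using $\int\kappa=-\pi K'$ shows that the constant is $-F$.
\end{proof}

\subsection{Bounds on the density}

Let $u_0\in[-K,K]$ correspond to $x=0$. Let $d_1(u)$ and $d_2(u)$ be the distances from $u$ to $u_0+4K\mathbb Z$ and to $2K-u_0+4K\mathbb Z$, both truncated at $1$. Put
\[
d=\min(d_1,d_2),\qquad M=k\Delta .
\]
On $[-K,K]$ we have $d=d_1$ and $d_2=\min(1,2K-|u+u_0|)$.

\begin{lemma}\label{lem:bounds}
Under the assumptions of Lemma~\ref{lem:eq},
\begin{gather}
\frac{|x|}{|x|+\Delta}\asymp kd_1d_2,\qquad M\asymp\min(b,\Delta),\qquad N\asymp\Delta\log(2+a/\Delta),\label{eq:geom}\\
c\Delta\le h\le C\Delta\Bigl(1+\sqrt k\log\frac1d\Bigr),\qquad |h'|\le\frac{C\Delta}d,\qquad
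\int_{d\ge1/\Delta}|h'|\,du\le C\Delta\log(2+\Delta),\label{eq:h}\\
\int\cos^3\theta\,d\mu\ge c\Delta,\qquad F\ge|\lambda|+c\Delta .\label{eq:Flow}
\end{gather}
The integral in \eqref{eq:h} is taken over one period.
\end{lemma}

\begin{proof}
Put $\theta_0=\theta(0)$, so that $|\theta_0|<\pi/4$. By \eqref{eq:sin},
\[
|T(x,0)|\asymp|\theta-\theta_0|\asymp\frac{|x|}{|x|+\Delta} .
\]
In particular $k\asymp b/(b+\Delta)$. Since $\cos\theta\asymp\Delta/(|x|+\Delta)$, we also have $k'\asymp\Delta/(a+\Delta)$, and so $K\asymp\log(2+a/\Delta)$.

Next, $|\theta_0-\theta_*|\le\min(\alpha,3\pi/4-\alpha)\le3\pi/8$, which gives $|u_0|\le C$. For $|u-u_0|\le1$, formula \eqref{eq:Tell} then yields $|T(x,0)|\asymp kd_1d_2$. For $|u-u_0|\ge1$ the same holds because $\theta$ is monotone and $|\theta-\theta_0|\le\pi k$. This proves the first two relations in \eqref{eq:geom}.

By \eqref{eq:ss} and \eqref{eq:w1},
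\begin{equation}\label{eq:hformula}
h=\frac{2}{\pi^2|g(w)|}\,\Re\int_0^w\Bigl(\frac{s(t)}{t-x}-\frac t{s(t)}\Bigr)g(t)\,dt .
\end{equation}
On the segment $[0,w]$ we have $|t-x|\asymp|t|+|x|$, $|s(t)|^2\asymp\Delta|t-w|$ and
\[
\frac{|g(t)|^2}{|g(w)|^2}\le C\,\frac{a+|t|}{a+\Delta}\le C\Bigl(k+\frac{|t|}\Delta\Bigr).
\]
Hence $h\le C\Delta(1+\sqrt k\log^+(\Delta/|x|))$. Since $|x|\ge c\Delta kd^2$, this gives the upper bound for $h$ in \eqref{eq:h}. It follows that $N\asymp\Delta K$.

In the same way $|dh/dx|\le C\Delta^2/(|x|(|x|+\Delta))$, that is, $|dh/d\theta|\le C\Delta/|\theta-\theta_0|$. Therefore $|h'(u)|\le C\Delta\cn u/(d_1d_2)$ on $[-K,K]$. The rest of \eqref{eq:h} follows from $\cn u\le d_2$ and $\int_{-K}^K\cn u\,du\le\pi$.

For $|u-u_0|\le\frac12$ we have $|\theta|\le\frac\pi4+\frac12$, which gives the first bound in \eqref{eq:Flow}. For the second, take $x=\lambda$ in \eqref{eq:equil}:
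\[
|\lambda|-F=\int\bigl(\cos\theta-\operatorname{artanh}\cos\theta\bigr)d\mu\le-\tfrac13\int\cos^3\theta\,d\mu .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:exist}
For every $N>0$ the system \eqref{eq:w1}, \eqref{eq:w2} has a solution.
\end{lemma}

\begin{proof}
Consider the region $r_1\le|w|\le r_2$, $\pi/4\le\arg w\le3\pi/4$. The left side of \eqref{eq:w1} has opposite signs on its two straight sides. Its zero set therefore contains a connected set meeting both circular sides. On this set $\mu(I)$ is continuous, by \eqref{eq:hformula} and dominated convergence. By \eqref{eq:geom}, it takes values below and above $N$ if $r_1$ is small and $r_2$ is large.
\end{proof}

\section{The Error of Best Approximation}\label{sec:main}

\subsection{Discretization of the potential}

\begin{lemma}\label{lem:disc}
Let $M\ge2$. Let $\tilde h$ be a density that satisfies the bounds \eqref{eq:h} and has integer mass $N'$ on $[-K,K]$. Put $\Phi(u)=\int_{-K}^u\tilde h$, define nodes by $\Phi(u_l)=l-\frac12$ for $1\le l\le N'$, and let
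\[
D(u)=\sum_{l=1}^{N'}\log|T(x(u),x(u_l))|-(\kappa*\tilde h)(u).
\]
\begin{enumerate}
\item[(a)] If $\Delta d(u)\ge4$, then $D(u)=\log|2\cos\pi\Phi(u)|+O\bigl((\Delta d(u))^{-1/2}\bigr)$.
\item[(b)] If $\Delta d(u)<4$, then $D(u)\le C\log M$. If in addition $\Phi(u)$ is an integer, then $|D(u)|\le C\log M$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $u$ is not a node, and we write $d=d(u)$. Let $\beta(y)$ be $y$ minus the nearest integer. The nodes and their reflections are the points where $\Phi$ is a half-integer. By \eqref{eq:kappa} and integration by parts,
\[
D(u)=\pv\int_{-2K}^{2K}\beta(\Phi(u+v))\,\kappa'(v)\,dv .
\]

Let $1/\Delta\le\varrho\le1$, and consider first the range $|v|\ge\varrho$. The set where $d(u+v)<1/\Delta$ contributes $O(1/(\Delta\varrho))$. On the remaining intervals we write $\beta(\Phi)\,dv=d\beta_1(\Phi)/\tilde h$, where $\beta_1$ is a periodic primitive of $\beta$, and integrate by parts. By \eqref{eq:kbounds}, the boundary terms and the term containing $\kappa''$ are $O(1/(\Delta\varrho))$. The term containing $\tilde h'$ is at most
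\[
\frac{C\log(2+\Delta)}\Delta+\frac C\Delta\int_{\substack{1/\Delta\le|v|\le1\\ d(u+v)\ge1/\Delta}}\frac{dv}{|v|\,d(u+v)}
\le C\,\frac{\log(2+\Delta d)}{1+\Delta d}.
\]
Thus the range $|v|\ge\varrho$ contributes $O\bigl((\Delta\varrho)^{-1}+(1+\Delta d)^{-1/2}\bigr)$.

In case (a) take $\varrho=\sqrt{d/\Delta}\le d/2$. For $|v|\le\varrho$ we have $|\tilde h'/\tilde h|\le C/d$ at $u+v$. With $y=\Phi(u+v)$ and $y_0=\Phi(u)$, this gives
\[
\kappa'(v)\,dv=\frac{dy}{y-y_0}+O(1/d)\,dv .
\]
The second term contributes $O(\varrho/d)$. The variable $y$ covers at least $c\Delta\varrho$ on each side of $y_0$. Up to $O(1/(\Delta\varrho))$, the first term therefore contributes
\[
\pv\int_\R\frac{\beta(y)\,dy}{y-y_0}=\sum_{l\ge1}\frac{(-1)^{l+1}}l\cos2\pi ly_0=\log|2\cos\pi y_0| .
\]

In case (b) take $\varrho=1/\Delta$. For $v>0$ the difference $\beta(\Phi(u+v))-\beta(\Phi(u-v))$ is at most $\Phi(u+v)-\Phi(u-v)$. If $\Phi(u)$ is an integer, the same bound holds for its modulus. By \eqref{eq:h},
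\[
\int_0^{1/\Delta}\bigl(\Phi(u+v)-\Phi(u-v)\bigr)\kappa'(v)\,dv\le C(1+\sqrt k\log\Delta)\le C\log M .\qedhere
\]
\end{proof}

\subsection{The application to $\psi_1$ and to the Fermi--Dirac function}

\begin{theorem}\label{thm:main}
There is an absolute constant $m_0$ with the following property. Let $0<a\le b\le\infty$ with $a$ finite, and suppose that the number $m$ in \eqref{eq:m} is at least $m_0$. Let $F(N)$ be given by \eqref{eq:F}, for any solution of \eqref{eq:w1}, \eqref{eq:w2}. Then
\[
\cE_n(\psi_1)=2e^{-F(2n+3)}\bigl(1+O(m^{-1/4})\bigr),\qquad
\cE_n(f)=2e^{-F(2n+1)}\bigl(1+O(m^{-1/4})\bigr),
\]
with absolute implied constants. If $b=\infty$, the second formula remains true when $\mathcal R_{n,n}$ is replaced by $\mathcal R_{n-1,n}$.
\end{theorem}

\begin{proof}
Put $j=0$ for $f$ and $j=1$ for $\psi_1$, and let $N=2(n+j)+1$. By \eqref{eq:geom}, $M\ge cm$ when $m_0$ is large. Set $\eta=M^{-1/3}$. We prove the formulas with relative error $O(\eta\log M)$.

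\emph{Step 1: the nodes.} Near $x=0$, Lemma~\ref{lem:disc} gives only a rough bound. We compensate by adding to the potential a narrow bump, whose sign we are free to choose.

Let $P_\eta(v)=\eta/(\pi(v^2+\eta^2))$. Let $\chi$ be a fixed even smooth cutoff, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Put $\chi_\eta=(P_\eta+c_\eta)\chi$, where $c_\eta=O(\eta)$ makes the integral equal to $1$. Then $\chi_\eta-P_\eta=O(\eta/(1+v^2))$, and $\chi_\eta$ has second moment $O(\eta)$. The convolution of $\log|v|$ with $P_\eta$ is $\log|v+i\eta|$. Using the smoothness of $\kappa(v)-\log|v|$ for $|v|\le2$, and \eqref{eq:kbounds} for $|v|\ge2$, we obtain
\[
\kappa*\chi_\eta=\kappa+\omega_\eta+O(\eta),\qquad \omega_\eta(v)=\tfrac12\log(1+\eta^2/v^2)\quad(|v|\le2K).
\]
Here $\chi_\eta$ and $\omega_\eta$ are extended with period $4K$. Define
\[
\Pi_\eta(u)=\chi_\eta(u-u_0)+\chi_\eta(u+u_0-2K),\qquad
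\Omega_\eta(u)=\omega_\eta(u-u_0)+\omega_\eta(u+u_0-2K).
\]
The density $\Pi_\eta$ has mass $1$ on $[-K,K]$, and
\begin{equation}\label{eq:Pi}
\kappa*\Pi_\eta=\log|T(x,0)|+\Omega_\eta+O(\eta).
\end{equation}
The bump $\Theta=\Omega_{2\eta}-\Omega_\eta$ satisfies
\begin{equation}\label{eq:Theta}
0\le\Theta\le2\log2,\qquad \Theta\ge\tfrac12\log\tfrac52\ \text{ if }d<\eta,\qquad \Theta\ge\Omega_\eta\ \text{ if }d\ge\eta .
\end{equation}

With an absolute constant $A_0$ to be chosen, set
\begin{equation}\label{eq:htilde}
\tilde h=h-j\,\Pi_\eta+A\,(\Pi_{2\eta}-\Pi_\eta),\qquad A=\pm A_0\log M .
\end{equation}
The perturbation and its derivative are $O(A_0M^{2/3}\log M)=o(\Delta)$, and they are supported on a set of bounded length in each period. So for large $M$ the density $\tilde h$ satisfies \eqref{eq:h} with constants independent of $A_0$. Its mass is $N'=N-j$. As nodes we take the $N'$ points $x(u_l)$ of Lemma~\ref{lem:disc}, together with the point $0$ if $j=1$.

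Let $\varphi$ be $e^{i\theta}$ or $\cos^3\theta$. As a function of $u$, it has bounded variation on $[-K,K]$ and a bounded second derivative. Hence
\[
\sum_{l=1}^{N'}\varphi(u_l)=\int_{-K}^K\varphi\,\tilde h\,du+O(1)=\int\varphi\,d\mu+O(1+|A|\eta).
\]
By \eqref{eq:equil} and \eqref{eq:Flow}, the nodes satisfy \eqref{eq:gap} with an absolute $C_0$. Theorem~\ref{thm:interp}, with $\tau=\frac12$, provides polynomials $p,q$ of degree at most $n+j$. Our approximants are
\begin{equation}\label{eq:R}
R_0=\frac q{p+q}\in\mathcal R_{n,n},\qquad R_1=\frac{xq}{p-q}\in\mathcal R_{n+1,n}.
\end{equation}
The second inclusion holds because $p(0)=q(0)$ when $j=1$.

\emph{Step 2: the size of $B$.} Introduce the weights
\[
W_0=\frac{e^x}{(e^x+1)^2},\qquad W_1=\frac{|x|e^x}{\sqrt{1+x^2}\,(e^x-1)^2},\qquad V_j=|x|+\log W_j .
\]
Then $V_j=j\log^+(1/|x|)+O(1)$ for all $x\neq0$, and $V_j=O(1/|x|)$ for $|x|\ge1$. From \eqref{eq:equil}, \eqref{eq:Pi} and \eqref{eq:htilde},
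\begin{equation}\label{eq:master}
\log(W_j|B|)=-F+D+(V_j-j\Omega_\eta)+A\Theta+O(|A|\eta).
\end{equation}
Values at $x=0$ are understood as limits.

If $d\ge\eta$, then $\Delta d\ge M^{2/3}$, and $|x|\ge cM^{1/3}$ by \eqref{eq:geom}. In this case
\[
D=\log|2\cos\pi\Phi|+O(\eta),\qquad |V_j-j\Omega_\eta|\le\Theta+O(\eta).
\]
If $d<\eta$, then $|x|\asymp Md_1d_2$. Both $V_j$ and $j\Omega_\eta$ equal $-j\log(d_1d_2)+O(\log M)$, so their difference is $O(\log M)$. Moreover $D\le C\log M$, and $|D|\le C\log M$ where $\Phi$ is an integer.

In view of \eqref{eq:Theta}, we can fix $A_0$ so large that \eqref{eq:master} gives
\begin{align}
W_j|B|&\le2e^{-F}(1+C\eta\log M)&&\text{on }I,&&\text{if }A<0,\label{eq:up}\\
W_j|B|&\ge2e^{-F}(1-C\eta\log M)&&\text{where }\Phi\in\{0,1,\dots,N'\},&&\text{if }A>0.\label{eq:low}
\end{align}
For either sign of $A$ we also have $W_j|B|\le M^Ce^{-F}$ on $I$. If $b=\infty$, we replace the point $\Phi=N'$ in \eqref{eq:low} by a sufficiently large finite $x$.

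\emph{Step 3: the errors.} A direct computation gives
\[
R_0-f=\frac{e^x\delta}{(e^x+1)^2(1+\xi_0)},\qquad
R_1-\psi_1=\frac{xe^x\delta}{(e^x-1)^2(1+\xi_1)},
\]
where $|\xi_j|$ equals $|\delta|/|e^x+(-1)^j|$ for $x\ge\lambda$ and $e^x|\delta|/|e^x+(-1)^j|$ for $x<\lambda$. In both cases, by \eqref{eq:B} and \eqref{eq:Flow},
\[
|\xi_j|\le Ce^{|\lambda|}W_j|\delta|\le CM^Ce^{|\lambda|-F}=O(e^{-c\Delta}).
\]
Hence $R_j$ has no pole on $I$, and its error, weighted if $j=1$, has modulus $W_j|B|(1+O(1/\Delta))$. Taking $A<0$, we get the upper bounds from \eqref{eq:up}.

Now take $A>0$. The factor $xT(x,0)$ is positive for $x\ne0$, so for both values of $j$ the error alternates in sign at the $N'+1$ points of \eqref{eq:low}. Suppose that a function $R$ of the same class, without poles on $I$, had a smaller error at all these points. Then $R-R_j$ would be nonzero and would have at least $N'$ zeros. Its numerator has degree at most $2n+j=N'-1$, which is a contradiction. This is de la Vall\'ee Poussin's argument, and it proves the lower bounds.

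\emph{Step 4: the class $\mathcal R_{n-1,n}$.} Let $b=\infty$ and $j=0$. Only the upper bound needs proof. Take $A<0$, subtract $2\chi_\eta(u-K)$ from $\tilde h$, and add a node at $+\infty$. The number of nodes is unchanged, and \eqref{eq:h} and \eqref{eq:gap} remain valid. By \eqref{eq:Pi} with $K$ in place of $u_0$, the right side of \eqref{eq:master} acquires the term $-2\omega_\eta(u-K)\le0$. Thus \eqref{eq:up} still holds, and in addition $W_0|B|\to0$ as $x\to\infty$. Therefore $R_0(\infty)=0$, that is, $R_0\in\mathcal R_{n-1,n}$.
\end{proof}

\begin{remark}\label{rem:unique}
Multiplying $a,b,w,N$ by $t>0$ preserves \eqref{eq:w1}, \eqref{eq:w2} and multiplies $F$ by $t$. Let $t\to\infty$ with $tN$ an odd integer. Theorem~\ref{thm:main} then shows that two solutions $w$ give the same $F$. Hence $F(N;a,b)$ is well defined and homogeneous of degree one.

For $b<\infty$, the best unweighted error for $\psi_1$ lies between $\cE_n(\psi_1)$ and $\sqrt{1+b^2}\,\cE_n(\psi_1)$. On the intervals $[-a_0N,b_0N]$, with $N=2n+3$ and fixed $0<a_0\le b_0<\infty$, its $N$th root therefore tends to $\exp(-F(1;a_0,b_0))$.
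\end{remark}

\section{Explicit Formulas and Comparisons}\label{sec:explicit}

\subsection{Symmetric intervals}

\begin{corollary}\label{cor:sym}
For $I=[-a,a]$ one can take $w=iak'/k$. The exponent is given parametrically, for $0<k<1$, by
\[
N=\frac{4a}{\pi^2}\Bigl(k'K+E\,\frac{\arccos k}k\Bigr),\qquad
F=\frac{2a}\pi\Bigl(k'K'+(K'-E')\,\frac{\arccos k}k\Bigr).
\]
\end{corollary}

\begin{proof}
Every $w=i\Delta$ satisfies \eqref{eq:w1}, and $k=a/\sqrt{a^2+\Delta^2}$. With $N=\mu(I)$, formula \eqref{eq:F} becomes
\begin{equation}\label{eq:s1}
2KF-\pi K'N=-2a\,\frac{\arccos k}k .
\end{equation}
Keep $\mu$ fixed, and let $w$ vary in the potential $U$ from the proof of Lemma~\ref{lem:eq}. At the original $w$,
\[
(\partial_\Delta-i\partial_\lambda)U(x)=e^{i\theta(x)}\Bigl(1-\frac1\Delta\int e^{i\theta}d\mu\Bigr)=0 .
\]
So $|x|-U$ stays equal to $F$ to first order. For every $w$, the mean of $|x|-U$ in the corresponding variable $u$ is the right side of \eqref{eq:F}. That right side is therefore stationary in $w$ for fixed $N$. We may thus differentiate \eqref{eq:s1} in $k$ with $N$ and $F$ held fixed. Using
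\[
kk'^2\frac{dK}{dk}=E-k'^2K,\qquad kk'^2\frac{dK'}{dk}=k^2K'-E',
\]
and \eqref{eq:s1} again, we find $2EF-\pi(K'-E')N=2ak'$. Legendre's relation $EK'+E'K-KK'=\pi/2$ solves these two linear equations for $N$ and $F$. The resulting $N$ runs through $(0,\infty)$ as $k$ runs through $(0,1)$.
\end{proof}

\subsection{Long intervals}

\begin{corollary}\label{cor:long}
Let $L=2/(a^{-1}+b^{-1})$. Suppose that $a\to\infty$, $n/\log a\to\infty$ and $n/a\to0$, with arbitrary $b\in[a,\infty]$. Let $(\varepsilon,N)$ be $(\cE_n(f),2n+1)$ or $(\cE_n(\psi_1),2n+3)$, and let $F_*\in(0,L)$ solve
\begin{equation}\label{eq:Fstar}
F_*\log\frac{4eL}{F_*}=\frac{\pi^2}4N .
\end{equation}
Then $F(N)=F_*+O(F_*^2/a)$, and \eqref{eq:count} holds. If in addition $n=o(\sqrt a\log a)$, then $\varepsilon=(2+o(1))e^{-F_*}$.
\end{corollary}

\begin{proof}
By \eqref{eq:geom}, $\varrho=\Delta/a\to0$. On $[0,w]$ we have $g=1+O(\varrho)$, so \eqref{eq:arg} and \eqref{eq:w1} force $\lambda=O(\varrho\Delta)$. Compare \eqref{eq:hformula} with the case $w=i\Delta$, $g=1$, in which its right side equals $2\pi^{-2}\sqrt{x^2+\Delta^2}\,\arsinh(\Delta/|x|)$. The difference is $O(\varrho\Delta(1+\log^+(\Delta/|x|)))$, and therefore
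\[
\frac{d\mu}{dx}=\frac{2\arsinh(\Delta/|x|)}{\pi^2g(x)}\,(1+O(\varrho)).
\]
We split the integral of $\arsinh(\Delta/|x|)/g$ at $|x|=X=\sqrt{a\Delta}$. On $|x|\le X$ the linear term of $1/g$ cancels by symmetry. On $|x|\ge X$ we may replace $\arsinh(\Delta/|x|)$ by $\Delta/|x|$, which leaves an elementary integral. Up to factors $1+O(\varrho)$, the two parts are $2\Delta(1+\log(2X/\Delta))$ and $2\Delta\log(2L/X)$. Hence
\[
N=\frac4{\pi^2}\,\Delta\log\frac{4eL}\Delta\,(1+O(\varrho)),\qquad\text{so that}\qquad \Delta=F_*(1+O(\varrho)).
\]
Next, $k'=(\Delta/L)(1+O(\varrho))$. This gives $K=\log(4L/\Delta)\,(1+O(\varrho))$ and $K'=\pi/2+O(\varrho)$. Since $\int_\R(1-|x-\lambda|/s)\,dx=2\Delta$ and the integrand is at most $\Delta^2/s^2$, we also have
\[
\int_{-K}^K(s-|x|)\,du=2\Delta+O(\varrho\Delta K).
\]
Now \eqref{eq:F} reads $2KF=2\Delta(K+1)-2\Delta+O(\varrho\Delta K)$, so $F=\Delta(1+O(\varrho))$. The remaining statements follow from Theorem~\ref{thm:main}. For the last one, note that $F_*\asymp n/\log a$ in that range.
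\end{proof}

Moussa \cite{Mou} reports two computed minimax errors for $f$ on $[-a,\infty)$ in the class $\mathcal R_{n-1,n}$. Table~\ref{tab} compares them with the solution of \eqref{eq:Fstar} for $N=2n+1$ and $L=2a$. No parameter has been fitted.

\begin{table}[ht]
\centering
\caption{Computed minimax errors from \cite{Mou} and the asymptotic formula.}\label{tab}
\smallskip
\begin{tabular}{ccccc}
\hline
$n$&$a$&computed error&$F_*$&$2e^{-F_*}$\\
\hline
$3$&$46.8$&$0.1$&$2.957$&$0.104$\\
$25$&$1000$&$4.2\cdot10^{-8}$&$17.688$&$4.16\cdot10^{-8}$\\
\hline
\end{tabular}
\end{table}

\subsection{Comparison with the Mittag-Leffler expansion}

Consider the approximant of \cite{BEG} with a Taylor part of degree $2r$ and $S$ pairs of poles. By Theorem 2 of that paper, its error at a real point $x=2\pi y$ has modulus
\[
2\sum_{l>S}\frac{y^{2r+2}}{l^{2r}(y^2+l^2)} .
\]
Each index $l\le|y|$ contributes at least $1$. A weighted error of at most $\varepsilon$ on a bounded interval $I$ therefore requires $S\ge b/(2\pi)-1-\varepsilon\sqrt{1+b^2}$, whatever $r$ is. In contrast, the right side of \eqref{eq:count} is logarithmic in $a$ and stays bounded as $b\to\infty$.

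\begin{remark}\label{rem:ML}
The first Mittag-Leffler terms nevertheless survive in the asymptotically best approximants. Let $I=[-a,a]$, $\Delta=ak'/k$ and $0<\tau<1$, and let $m$ be large in terms of $\tau$. The interpolant $p/q$ is determined by its nodes, so the last assertion of Theorem~\ref{thm:interp} applies with this $\tau$. For every integer $l$ with $0<2\pi|l|\le(1-\tau)\Delta$, it gives
\[
R_1(z)=\frac{z}{e^z(1+O(e^{-c\Delta}))-1}\qquad\text{for }|z-2\pi il|\le1,
\]
with constants depending on $\tau$. By Rouch\'e's theorem, $R_1$ has exactly one pole in this disc. The pole and its residue are both $2\pi il+O(e^{-c\Delta})$, in agreement with the principal part of $\psi_1$.
\end{remark}

\section{Conclusion and Future Work}\label{sec:end}

We have determined, up to a factor tending to one, the best weighted error for $\psi_1$ and the best uniform error for the Fermi--Dirac function on $[-a,b]$, $0<a\le b\le\infty$, whenever $b$ and $n/\log(2+a)$ are large. The interpolants \eqref{eq:R} with $A<0$ attain these errors.

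The constants $m_0$ and $A_0$ have not been made explicit. Table~\ref{tab} suggests that the formula is accurate even for small $n$, so explicit remainder bounds would be useful. Remark~\ref{rem:ML} concerns our interpolants, and the location of the poles of the exact minimizers is left open. The unweighted error for $\psi_1$ is determined here only up to a factor $\sqrt{1+b^2}$. Its exact asymptotics would require an additional logarithmic term in the equilibrium problem \eqref{eq:equil}.

\end{document}
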